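\documentclass[10pt,oneside,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage{hyperref}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\trn}{\mathsf{T}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Zcal}{\mathcal{Z}}
\newcommand{\me}{\mathcal{E}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\ppp}{|\!|\!|}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Variable Selection without Lower Eigenvalue Conditions\\ by Randomized Orthogonal Matching Pursuit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A randomized form of Orthogonal Matching Pursuit (OMP) is analyzed for designs whose columns may be arbitrarily close to linearly dependent. The support of the coefficient vector is an arbitrary set of size $k$. Performance is averaged over the values of the non-zero coefficients, and a small relative perturbation of fixed values is enough randomness. For Gaussian designs whose largest sparse eigenvalue is bounded, the algorithm matches the sample size and the prediction error of best subset selection, in polynomial time, up to a factor polylogarithmic in the dimensions and the signal-to-noise ratio. No irrepresentable, incoherence or restricted eigenvalue condition is imposed. For worst-case coefficients, efficient algorithms are believed to need about $k^2$ observations on the same class of designs. An upper eigenvalue $\phi$ costs only a further factor that is subpolynomial in $\min\{\phi,p/k\}$, where $p$ is the number of columns, so the result applies to every design. Support recovery and an oracle inequality follow.
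\end{abstract}

\section{Introduction}\label{sec:intro}

We observe a matrix $X\in\Rbb^{n\times p}$ and a response
\begin{equation}\label{model}
Y=X\beta+\epsilon ,
\end{equation}
where $\beta$ has at most $k$ large entries and $p$ may far exceed $n$. When $\beta$ is $k$-sparse and the noise is Gaussian with variance $\sigma^2$, a search over all subsets of size $k$ has mean squared prediction error of order $\sigma^2k\log p/n$, whatever the design. The standard efficient methods are known to match this only if the design is well conditioned.

For rows drawn from $N_p(0,\Sigma)$, Joseph \cite{joseph} showed that the OMP \cite{pati} selects the large coefficients from order $k\log p$ observations, in parallel with the result of Wainwright \cite{wainwright} for the Lasso. His theorem uses three properties of $\Sigma$: an upper bound $s_{max}$ on its sparse eigenvalues, a lower bound $s_{min}$ on them, and an irrepresentable condition. The sample size grows like $s_{min}^{-3}$. His paper closes by contrasting averaging over $X$ with averaging over $\beta$, and asks whether the second kind of averaging yields guarantees for the OMP on deterministic designs.

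We show that, for a modified OMP, averaging over the \emph{values} of the non-zero coefficients removes the lower eigenvalue bound and the irrepresentable condition. Suppose that each entry of an arbitrary $k$-sparse vector is independently perturbed by up to one percent, and that $s_{max}$ is bounded. Let $B\ge\sigma$ bound $\|\beta\|_1$, and put $\mathcal L=\log(npB/\sigma)$. Then, with probability $0.99$,
\begin{equation}\label{informal}
n\ge k\,\mathcal L^{O(1)}\qquad\text{gives}\qquad
(\hat\beta-\beta)^{\trn}\Sigma(\hat\beta-\beta)\le\frac{\sigma^2k}{n}\,\mathcal L^{O(1)},
\end{equation}
and $\hat\beta$ has at most $k\mathcal L^{O(1)}$ non-zero entries. The matrix $\Sigma$ is unknown and may be singular on the support itself. If nothing at all is assumed about $\Sigma$, the same holds with an additional factor $\exp\{O(\sqrt{\log(p/k)\log\mathcal L})\}$. Both statements come from one theorem for deterministic designs.

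The reason random coefficients help is simple. Suppose the part of $\beta_jX_j$ outside the span of the selected columns is large. Then $X_j$ is nearly uncorrelated with the residual only if $\beta_j$ falls in a short interval. The difficulty is that this interval depends on the selected columns, which depend on $\beta_j$. If this dependence cost a constant factor each time the threshold is halved, the total loss would be a power of the signal-to-noise ratio. Our main observation (Lemma \ref{lem:stage}) is that a stage of randomized OMP which barely shortens the residual of $X_j$ costs a factor close to one, no matter how many other columns it selects. A system of weights then ensures that each column is shortened appreciably in only a few stages.

The algorithm is given next, and earlier work is discussed in Subsection \ref{subsec:related}. Subsection \ref{subsec:fixed} states the results for deterministic designs, and Subsection \ref{subsec:gauss} those for Gaussian designs. The proofs occupy Sections \ref{sec:prooffixed}, \ref{sec:proofgauss} and \ref{sec:prooflemmas}. The tail bounds we use are collected in the appendix.

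\subsection{The randomized Orthogonal Matching Pursuit algorithm}\label{subsec:alg}

Let $J=\{1,\ldots,p\}$, and scale the columns $X_j$ to have Euclidean norm one. For $T\subseteq J$, let $\Pcal_T$ be the projection onto the span of the columns in $T$, and put
$$w_j(T)=\|(I-\Pcal_T)X_j\|,\qquad U_j(T)=(I-\Pcal_T)X_j/w_j(T).$$

The algorithm takes a bound $B>0$, a number of stages $L\ge1$, and tuning constants $q,K,\Lambda,N,\kappa$, whose values are given in Section \ref{sec:results}. It maintains a set $d$ of selected columns, initially empty, and weights $\gamma_j$, initially zero. A column is \emph{live} while $w_j(d)>2^{-L}$. Put $\tau_\ell=2^{-\ell}B$. Stage $\ell$, for $\ell=1,\ldots,L$, consists of three steps.

\begin{itemize}
\item \textit{Step 1.} Let $\Gamma=\sum_{j\in J}\gamma_j$. As long as some live column $i$ satisfies
\begin{equation}\label{clean}
\sum_{j\ \mathrm{live}}\gamma_j\big(U_i(d)^{\trn}U_j(d)\big)^2>\kappa\Gamma ,
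\end{equation}
add the smallest such $i$ to $d$. When there is none, let $J_\ell$ be the set of live columns, and record $w_{\ell j}=w_j(d)$ and $U_{\ell j}=U_j(d)$ for $j\in J_\ell$. These are held fixed for the rest of the stage.

\item \textit{Step 2.} Compute the residual $R=(I-\Pcal_d)Y$ and the statistics
$$\Zcal_j=\frac{X_j^{\trn}R}{w_{\ell j}\,\tau_\ell},\qquad j\in J_\ell .$$
Draw one element of $J_\ell\cup\{\mathrm{stop}\}$, with probability proportional to $e^{q|\Zcal_j|}$ for $j$ and to $e^{2q}$ for stop. If a column is drawn, add it to $d$, unless it already lies in the span of the selected columns. Repeat until stop is drawn or $N$ draws have been made.

\item \textit{Step 3.} Let $d_\ell$ be the current set $d$, and let $\Pi_\ell$ be the increase of the projection $\Pcal_d$ during Step 2. Say that $j\in J_\ell$ is \emph{marked} in stage $\ell$ if $\|\Pi_\ell U_{\ell j}\|>1/K$. For each marked $j$, replace $\gamma_j$ by $\max\{1,\Lambda\gamma_j\}$.
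\end{itemize}

The output is $\hat S=d_L$, together with the least squares estimate $\hat\beta$ supported on $\hat S$. The selected columns are linearly independent, so $\hat\beta$ is unique. We set $d_0=\emptyset$.

Step 2 is the OMP with a soft maximum and a threshold stopping rule. It is the only step that looks at $Y$. Step 1 removes directions shared by many previously marked columns, and selects outright any live column whose weight has become large. Note that $\Pi_\ell$ is a projection of rank at most $N$, and that
\begin{equation}\label{shrink}
w_j(d_\ell)^2=w_{\ell j}^2\big(1-\|\Pi_\ell U_{\ell j}\|^2\big),\qquad j\in J_\ell .
\end{equation}

\textit{Notation:} We write $X_T$ and $\beta_T$ for restrictions to $T\subseteq J$, padding $\beta_T$ with zeros when convenient. The spectral norm is $\ppp\cdot\ppp$, and $\|a\|_\Sigma^2=a^{\trn}\Sigma a$. Logarithms are natural unless a base is shown. Running time counts real arithmetic operations, evaluations of elementary functions and random draws.

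\subsection{Related work}\label{subsec:related}

For prediction, the irrepresentable condition can be replaced by restricted eigenvalue conditions, both for the Lasso \cite{brt} and for the OMP run for extra steps \cite{zhangrip}. The resulting bounds are polynomial in the inverse of a lower eigenvalue. Kelner, Koehler, Meka and Rohatgi avoid this for covariances with special structure: a dependency graph of small treewidth \cite{kkmr1}, a few outlying eigenvalues \cite{kkmr2}, or a few latent variables \cite{kkmr3}.

For worst-case coefficients there is good evidence that conditioning matters. Under complexity assumptions, Zhang, Wainwright and Jordan \cite{zwj} show that the restricted eigenvalue must enter the error of efficient $k$-sparse estimators. Foster, Karloff and Thaler \cite{fkt} rule out accurate fits with $k2^{\log^{1-c}p}$ columns on general designs. Lin, Mirrokni and Woodruff \cite{lmw} rule out a sublinear power of the restricted condition number in the size of the fitted model.

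The hardness results closest to our setting are those of Buhai, Ding and Tiegel \cite{bdt} and of \cite{kkmr3}. They give evidence, from sparse principal components with a negative spike, that efficient prediction needs about $k^2$ observations. The designs in \cite{bdt} are Gaussian with bounded largest eigenvalue, and the signal-to-noise ratio is polynomial. So \eqref{informal} should not be expected without randomness in $\beta$.

Two earlier results that average over $\beta$ are closest to ours. Cand\`es and Plan \cite{cp} take the support and the signs to be random. They obtain the rate $\sigma^2k\log p/n$ for the Lasso when the coherence is $O(1/\log p)$ and $k=O(p/(\ppp X\ppp^2\log p))$. These conditions make $X_S$ well conditioned for most supports $S$. Chandrasekaran, Meka and Stavropoulos \cite{cms} allow essentially any design and any coefficients on a uniformly random support. Their error is of order $k^2/\sqrt n$, up to logarithmic factors. For the OMP itself, Schnass \cite{schnass} gives an average-case analysis with incoherent designs and decaying coefficients. Here the support is arbitrary, $X_S$ may be singular, and the error is of order $k/n$ up to the factors described above. The model is a smoothed analysis, in the sense of Spielman and Teng \cite{st}, in which only the coefficients are perturbed.

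Several ingredients of the proof are borrowed. The draw in Step 2 is the exponential mechanism of McSherry and Talwar \cite{mt}. The multiplicative weights, and the comparison of one weight with the total, follow Clarkson \cite{clarkson}. Selecting columns that explain many others and renormalizing the rest, as in Step 1, is akin to the preconditioning in \cite{cms}. Bounding a residual by an $\ell_1$ norm times the largest correlation is standard for greedy algorithms \cite{bcdd}. The sums of maximal likelihoods in Section \ref{sec:prooflemmas} are a localized form of maximal leakage \cite{iwk}, which has been used to control adaptive data analysis \cite{egi}.

\section{Results}\label{sec:results}

Fix an integer $1\le\bar k\le p$ and a set $S\subseteq J$ with $|S|\le\bar k$. The set is unknown to the algorithm. Fix also a failure probability $\delta\in(0,1)$ and constants $D\ge1$ and $\phi\in[1,4p]$, whose roles are explained below. The tuning constants are
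\begin{equation}\label{tuning}
\begin{gathered}
q=\log\frac{2(p+L)^2}{\delta},\qquad K=25qL,\qquad
\Lambda=\exp\sqrt{\log K\,\log(\phi K^4)},\\
A=\frac{16K^3\Lambda D\bar k}{\delta},\qquad N=\lceil43A\rceil,\qquad
\kappa=\frac{1}{N\Lambda^2L^2K^4}.
\end{gathered}
\end{equation}
The size of the selected model will be at most $m=3L^2/\kappa$. Since $N\le44A$ and $L\le K/25$, one has $m\le K^{11}\Lambda^3D\bar k/\delta$. Also $\Lambda\le K^2\exp\sqrt{\log K\log\phi}$. Hence
\begin{equation}\label{mbound}
m\le\frac{D\bar k}{\delta}\;K^{17}\exp\Big\{3\sqrt{\log K\,\log\phi}\Big\}.
\end{equation}
In applications $L$ is the logarithm of a signal-to-noise ratio, so $K$ is a product of two logarithms. No attempt has been made to reduce the exponent 17.

\subsection{Recovery with deterministic designs}\label{subsec:fixed}

In this subsection $X$ is a fixed matrix with columns of norm one. We use two conditions.

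\begin{description}
\item[Condition 1.] For every $T\subseteq J$ with $|T|\le m$, at most $\phi K^2m$ columns satisfy $\|\Pcal_TX_j\|>1/K$.
\item[Condition 2.] For each $j\in S$, given $X$, $\epsilon$ and $(\beta_i)_{i\ne j}$, the law of $\beta_j$ has a density $f_j$ on $\Rbb\setminus\{0\}$ with $|u|f_j(u)\le D$.
\end{description}

Condition 1 serves only to define $\phi$. \emph{Every} design satisfies it with
\begin{equation}\label{phiall}
\phi=\min\big\{\ppp X\ppp^2,\ p/\bar k\big\}.
\end{equation}
The first value works because $\sum_j\|\Pcal_TX_j\|^2=\tr(\Pcal_TXX^{\trn})\le m\ppp X\ppp^2$. The second works because $m\ge\bar k$.

Condition 2 is unaffected by rescaling any coefficient. If $\beta$ is independent of the noise, it holds with $D=1$ for independent centered Gaussian coefficients with arbitrary, unknown variances. It holds with $D=1/\rho$ if
\begin{equation}\label{perturb}
\beta_j=\beta^0_j(1+\rho\zeta_j),
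\end{equation}
where $\beta^0$ is any fixed vector, $0<\rho\le1$, and the $\zeta_j$ are independent and uniform on $[-1,1]$.

Nothing else is assumed about the noise or the coefficients outside $S$. They enter through $e=\epsilon+X_{S^c}\beta_{S^c}$ and the quantity
\begin{equation}\label{nudef}
\nu=\max\Big\{\max_{|T|\le m}\|\Pcal_{T\cup S}\,e\|,\ \sqrt m\,B2^{-L}\Big\}.
\end{equation}
The first term is the noise that a model of size $m$ can absorb. The second decreases geometrically with the number of stages.

\begin{thm}\label{thm:fixed}
Run the algorithm with the constants \eqref{tuning}. It takes time polynomial in $n$, $p$, $L$ and $D/\delta$, and always returns $|\hat S|\le m$. Suppose Conditions 1 and 2 hold. Then, outside an event of probability at most $\delta$, the inequality $\|\beta_S\|_1\le B$ implies
\begin{equation}\label{main1}
\|X\hat\beta-X_S\beta_S\|\le6\nu
\end{equation}
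and
\begin{equation}\label{main2}
\sum_{j\in S}|\beta_j|\,w_j(\hat S)\le\sqrt m\,\nu .
\end{equation}
The probability is over $\beta$, $\epsilon$ and the draws of the algorithm.
\end{thm}

Up to a constant, \eqref{main1} is the usual guarantee for exhaustive search over models of size $m$. Take $D$ and $\delta$ to be constants. By \eqref{mbound} and \eqref{phiall}, $m/\bar k$ is polylogarithmic whenever either $\ppp X\ppp$ or $p/\bar k$ is polylogarithmic. This covers, for example, a union of two orthonormal bases of any coherence, and every design with $\bar k\ge p/\log^{c}p$ for a fixed $c$.

For variable selection a column must be distinguishable from combinations of the others. The relevant quantity is
$$v_j=\min\{w_j(T):\ |T|\le m+\bar k,\ j\notin T\}.$$
False discoveries are removed by one backward pass. Given an upper bound $\sigma$ on the noise level, put
\begin{equation}\label{prune}
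\tilde S=\big\{j\in\hat S:\ |\hat\beta_j|\,w_j(\hat S\setminus\{j\})>3\sigma\sqrt{mq}\big\}.
\end{equation}

\begin{cor}\label{cor:fixed}
Let Conditions 1 and 2 hold, and let $\beta_{S^c}=0$. Let $\epsilon\sim N(0,\sigma_0^2I)$, where $0\le\sigma_0\le\sigma$ and $\sigma>0$, and take $L\ge\log_2(B/\sigma)$. With probability at least $1-2\delta-\PP(\|\beta\|_1>B)$ the following hold.
\begin{enumerate}[(a)]
\item $\|X(\hat\beta-\beta)\|\le18\sigma\sqrt{mq}$.
\item $\sum_{j\notin\hat S}|\beta_j|v_j\le3\sigma m\sqrt q$.
\item Every $j$ with $|\beta_j|v_j>18\sigma\sqrt{mq}$ belongs to $\hat S$. If all non-zero coefficients satisfy this inequality, then $\tilde S$ is exactly the support of $\beta$.
\end{enumerate}
\end{cor}

By part (b), for any $\alpha>0$, at most $\alpha\bar k$ variables with $|\beta_j|v_j\ge3\sigma\sqrt q\,m/(\alpha\bar k)$ are missed. When $m/\bar k$ is polylogarithmic, this threshold is the noise level up to logarithms. In the noiseless case $\sigma$ may be chosen as small as one likes. Part (c) then gives exact recovery, and the $v_j$ affect $m$ only through their logarithms.

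\subsection{Results with Gaussian designs}\label{subsec:gauss}

Now let the rows of $X$ be i.i.d.\ $N_p(0,\Sigma)$, where $\Sigma$ is unknown and has unit diagonal. Let $\epsilon\sim N(0,\sigma_0^2I)$ with $0\le\sigma_0\le\sigma$ and $\sigma>0$. Assume that $X$, $\epsilon$ and $\beta$ are independent. In place of Condition 1 we require that
\begin{equation}\label{popcond}
\lambda_{max}(\Sigma_{TT})\le\phi/4\ \text{ whenever }|T|\le\phi K^2m+1,
\qquad\text{or else}\qquad \phi\ge p/\bar k .
\end{equation}
The first alternative is an upper sparse eigenvalue bound of the kind used in \cite{joseph}, at a larger subset size. In particular, every $\Sigma$ satisfies \eqref{popcond} with $\phi=\min\{4\lambda_{max}(\Sigma),\,p/\bar k\}$.

We run the algorithm on the normalized columns $X_j/\|X_j\|$, with $2\sqrt nB$ in place of $B$ and with $L\ge\log_2(2\sqrt nB/\sigma)$. The set $\tilde S$ is computed on that scale, and $\hat\beta$ is then converted back to the original scale. The population analog of $v_j$ is given by
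$$s_j^2=\min\{\mathrm{Var}(X_{1j}\mid X_{1,T}):\ |T|\le m+\bar k,\ j\notin T\}.$$

\begin{thm}\label{thm:gauss}
Let \eqref{popcond} and Condition 2 hold, and suppose that
\begin{equation}\label{nsuff}
n\ge729\,K^2mq .
\end{equation}
With probability at least $1-3\delta-\PP(\|\beta_S\|_1>B)$,
\begin{equation}\label{gauss1}
\|\hat\beta-\beta\|_\Sigma\le19\,\sigma\sqrt{\frac{mq}{n}}+8\,\|\beta_{S^c}\|_\Sigma .
\end{equation}
If $\beta_{S^c}=0$, then on the same event the following also hold.
\begin{enumerate}[(a)]
\item $\sum_{j\notin\hat S}|\beta_j|s_j\le4\sigma m\sqrt{q/n}$.
\item Every $j$ with $|\beta_j|s_j>19\sigma\sqrt{mq/n}$ belongs to $\hat S$. If all non-zero coefficients satisfy this inequality, then $\tilde S$ is exactly the support of $\beta$.
\end{enumerate}
\end{thm}

With the smallest admissible $L$ and with $D,\delta$ constant, one has $K=O(\mathcal L^2)$. So \eqref{mbound}, \eqref{nsuff} and \eqref{gauss1} give the two claims made around \eqref{informal}. No lower eigenvalue appears in \eqref{nsuff} or \eqref{gauss1}. The $s_j$ appear only in the signal strength needed for selection. Some such quantity must appear there, since two identical columns cannot be told apart.

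\subsubsection{An oracle inequality}

When the whole spectrum of $\Sigma$ is bounded, the small coefficients need no $\ell_1$ constraint. In the following, $\bar k$ bounds the ideal risk, measured in units of $\sigma^2/n$.

\begin{cor}\label{cor:oracle}
In the setting of this subsection, let $\lambda_{max}(\Sigma)\le\phi/4$. Let $\beta$ be as in \eqref{perturb}, where $\beta^0\in\Rbb^p$ satisfies
$$\sum_{j=1}^p\min\big\{(\beta_j^0)^2,\ \sigma^2/n\big\}\le\bar k\sigma^2/n .$$
Take $D=1/\rho$ and $B\ge2\|\beta^0\|_1$. If \eqref{nsuff} holds, then with probability at least $1-3\delta$,
$$\|\hat\beta-\beta\|_\Sigma^2\le\Big(19\sqrt{mq/\bar k}+8\sqrt\phi\Big)^2\,\frac{\bar k\sigma^2}{n}.$$
\end{cor}

\section{Proof of results in Subsection \ref{subsec:fixed}}\label{sec:prooffixed}

\begin{proof}[Proof of Theorem \ref{thm:fixed}]
We use two lemmas, both proved in Section \ref{sec:prooflemmas}. The first is deterministic.

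\begin{lem}\label{lem:marks}
Whatever the outcomes of the draws, $|\hat S|\le m$. Under Condition 1, the number $g$ of stages in which any given column is marked satisfies $K^g\le K^2\Lambda$.
\end{lem}

The claim on running time follows. There are at most $m$ additions and draws in total, and by \eqref{mbound} $m$ is polynomial in $p$, $L$ and $D/\delta$.

For $0\le\ell\le L$, let $\Gcal_\ell$ be the event that $\|\beta_S\|_1\le B$ and
\begin{equation}\label{good}
\big|X_j^{\trn}(I-\Pcal_{d_s})Y\big|\le3\tau_sw_{sj}\qquad\text{for all }1\le s\le\ell\text{ and }j\in J_s .
\end{equation}
The second lemma says that, once the correlations have been driven down, the unexplained part of each true column is small on average. It is the only place where Condition 2 is used.

\begin{lem}\label{lem:amp}
Under Conditions 1 and 2, for each $j\in S$ and $1\le\ell\le L$,
$$\E\Big[|\beta_j|\,w_{\ell j}\,\mathbf 1\{j\in J_\ell\}\,\mathbf 1_{\Gcal_{\ell-1}}\Big]\le24e^2DK^2\Lambda\,\tau_\ell .$$
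\end{lem}

We exclude two events. Let $\me_1$ be the event that, for some $\ell$, $\Gcal_{\ell-1}$ holds but the inequality
\begin{equation}\label{l1}
\sum_{j\in S\cap J_\ell}|\beta_j|\,w_{\ell j}\le A\tau_\ell
\end{equation}
fails. By Lemma \ref{lem:amp} and Markov's inequality,
$$\PP(\me_1)\le\frac{24e^2DK^2\Lambda\,\bar kL}{A}=\frac{24e^2}{400q}\,\delta\le\frac\delta2 .$$

Call a draw \emph{bad} if it returns a column with $|\Zcal_j|<1$, or if it returns stop while some $|\Zcal_j|>3$. Let $\me_2$ be the event that some draw is bad. Given the data and the earlier draws, a draw is bad with probability at most $(p+1)e^{-q}$. A draw that is not bad either ends a stage or selects a new column. So the first bad draw, if there is one, is among the first $p+L$ draws. Hence $\PP(\me_2)\le(p+L)(p+1)e^{-q}\le\delta/2$.

From now on assume that neither event occurs and that $\|\beta_S\|_1\le B$. Put $\mu=X_S\beta_S$ and $r_\ell=\|(I-\Pcal_{d_\ell})\mu\|$. Let $\ell^*$ be the largest $\ell\le L$ with $\sqrt A\tau_\ell\ge\nu$, or $\ell^*=0$ if there is no such $\ell\ge0$. Since $\nu\ge\sqrt m\,\tau_L$ and $m\ge100A$, we have $\ell^*<L$, and so
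\begin{equation}\label{lstar}
\sqrt A\,\tau_{\ell^*}<2\nu,\qquad \tau_L\le\nu/10 .
\end{equation}
We claim that for $0\le\ell\le\ell^*$,
\begin{equation}\label{induct}
\Gcal_\ell\text{ holds}\qquad\text{and}\qquad r_\ell\le2\sqrt A\,\tau_\ell+\tfrac32\nu .
\end{equation}
This is true for $\ell=0$, because $r_0\le B=\tau_0$. Suppose it is true for $\ell-1$, where $1\le\ell\le\ell^*$.

We first show that stage $\ell$ ends with stop. Each column $i$ drawn in Step 2 has $|X_i^{\trn}R|\ge w_{\ell i}\tau_\ell\ge w_i(d)\tau_\ell$. It therefore reduces $\|R\|^2$ by at least $\tau_\ell^2$. The total reduction during Step 2 is $\|\Pi_\ell Y\|^2$, and
$$\|\Pi_\ell Y\|\le r_{\ell-1}+\nu\le4\sqrt A\,\tau_\ell+\tfrac52\nu\le\tfrac{13}2\sqrt A\,\tau_\ell .$$
So fewer than $N$ columns are drawn, and the stage ends with stop. That draw is not bad, and hence $\Gcal_\ell$ holds.

Next we bound $r_\ell$. Let $Q=I-\Pcal_{d_\ell}$ and $e'=\Pcal_{d_\ell\cup S}\,e$, so that $\|e'\|\le\nu$. For $z$ in the span of $X_S$, the vector $Qz$ lies in the span of $X_{d_\ell\cup S}$. Thus $(Qz)^{\trn}Y=(Qz)^{\trn}(Q\mu+e')$. Let $\mu'=\sum_{j\in S\setminus J_\ell}\beta_jX_j$. These columns are not live, so $\|Q\mu'\|\le B2^{-L}=\tau_L$. Inequality \eqref{l1} holds, because $\Gcal_{\ell-1}$ occurs and $\me_1$ does not. Using it with \eqref{good},
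\begin{align*}
r_\ell^2&=(Q\mu)^{\trn}Y-(Q\mu)^{\trn}e'\\
&=\sum_{j\in S\cap J_\ell}\beta_jX_j^{\trn}QY+(Q\mu')^{\trn}(Q\mu+e')-(Q\mu)^{\trn}e'\\
&\le3A\tau_\ell^2+\tau_L(r_\ell+\nu)+r_\ell\nu
\ \le\ 3A\tau_\ell^2+1.1\,r_\ell\nu+0.1\,\nu^2 .
\end{align*}
It follows that $r_\ell\le1.1\nu+\sqrt{3A}\,\tau_\ell+\sqrt{0.1}\,\nu$. This proves \eqref{induct}.

The selected set only grows. So \eqref{lstar} and \eqref{induct} give $r_L\le r_{\ell^*}\le5.5\nu$, and
$$\|X\hat\beta-\mu\|^2=r_L^2+\|\Pcal_{\hat S}\,e\|^2\le36\nu^2 .$$
This is \eqref{main1}. If $\ell^*\ge1$, then by \eqref{l1} the left side of \eqref{main2} is at most $A\tau_{\ell^*}+\tau_L$. If $\ell^*=0$, it is at most $B\le A\tau_0$. In both cases \eqref{lstar} bounds it by $(2\sqrt A+0.1)\nu\le\sqrt m\,\nu$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:fixed}]
Here $e=\epsilon$ and $B2^{-L}\le\sigma$. By Lemma \ref{lem:noise}, $\nu\le3\sigma\sqrt{mq}$ except with probability $\delta$. Part (a) is then \eqref{main1}. Part (b) follows from \eqref{main2}, since $w_j(\hat S)\ge v_j$ for $j\notin\hat S$.

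If $j\in S\setminus\hat S$, then $X(\beta-\hat\beta)$ is $\beta_jX_j$ plus a combination of at most $m+\bar k$ other columns. Its norm is therefore at least $|\beta_j|v_j$. Together with (a), this gives the first claim in (c).

Now suppose that $\hat S$ contains the support. For $j\in\hat S$, write $T=\hat S\setminus\{j\}$. The least squares coefficient satisfies
\begin{equation}\label{lscoef}
\hat\beta_j\,w_j(T)=U_j(T)^{\trn}Y=\beta_j\,w_j(T)+U_j(T)^{\trn}\epsilon .
\end{equation}
The unit vector $U_j(T)$ lies in the span of $X_{\hat S}$, so the last term has magnitude at most $\nu$. The statistic in \eqref{prune} is thus at most $3\sigma\sqrt{mq}$ when $\beta_j=0$. It exceeds $15\sigma\sqrt{mq}$ when $|\beta_j|v_j>18\sigma\sqrt{mq}$.
\end{proof}

\section{Proof of results in Subsection \ref{subsec:gauss}}\label{sec:proofgauss}

\begin{proof}[Proof of Theorem \ref{thm:gauss}]
We begin by comparing sample and population inner products. Condition on $\beta$, and write $X=G\Sigma^{1/2}$, where $G$ has i.i.d.\ standard normal entries. For $|T|\le m+1$, let $V_T\subseteq\Rbb^p$ be spanned by $\beta_{S^c}$ and the coordinate vectors in $T\cup S$. Its dimension is at most $m+\bar k+2\le2m$.

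Apply Lemma \ref{lem:tails}(b), with $t=\sqrt{2mq}$, to the restriction of $G$ to each space $\Sigma^{1/2}V_T$. The total failure probability is at most $2(p+1)^{m+1}e^{-mq}\le\delta$. Otherwise, by \eqref{nsuff}, all singular values of these restrictions of $G/\sqrt n$ are within $3\sqrt{mq/n}\le1/(9K)$ of one. In that case
\begin{equation}\label{iso}
\Big|\tfrac1n\,a^{\trn}X^{\trn}Xb-a^{\trn}\Sigma b\Big|\le\frac{\|a\|_\Sigma\|b\|_\Sigma}{4K}
\qquad\text{for all }a,b\in V_T,\ |T|\le m+1 .
\end{equation}

We next show that \eqref{iso} implies Condition 1 for the normalized columns. This is automatic if $\phi\ge p/\bar k$, so assume the first alternative in \eqref{popcond}. Let $|T|\le m$, and suppose $\|\Pcal_TX_j\|>\|X_j\|/K$. Then there is a vector $a$ supported on $T$, with $\|a\|_\Sigma=1$, such that $a^{\trn}X^{\trn}X_j>\|Xa\|\,\|X_j\|/K$. By \eqref{iso},
$$(\Sigma a)_j>\frac1K\Big(1-\frac1{4K}\Big)-\frac1{4K}>\frac1{2K}.$$
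So the population multiple correlation $\varrho_j$ of $X_{1j}$ with $X_{1,T}$ exceeds $1/(2K)$.

Suppose there were more than $\phi K^2m$ such columns, and let $H$ consist of $\lfloor\phi K^2m\rfloor+1$ of them. Let $\xi_1,\ldots,\xi_r$, with $r\le m$, be an orthonormal basis for the span of the random variables $X_{1,T}$. Then
$$\frac{\phi m}4<\frac{|H|}{4K^2}<\sum_{j\in H}\varrho_j^2
=\sum_{i=1}^r\sum_{j\in H}\mathrm{Cov}(\xi_i,X_{1j})^2\le r\,\lambda_{max}(\Sigma_{HH})\le\frac{\phi m}4 ,$$
a contradiction.

After normalization the coefficients are $\beta_j\|X_j\|$. Given $X$, they satisfy Condition 2 with the same $D$. On \eqref{iso} one has $\|X_j\|\le2\sqrt n$, so their $\ell_1$ norm over $S$ is at most $2\sqrt n\|\beta_S\|_1$. Apply Theorem \ref{thm:fixed} conditionally on each $X$ that satisfies Condition 1, and apply Lemma \ref{lem:noise} conditionally on $X$. With the stated probability, \eqref{iso}, \eqref{main1} and \eqref{main2} all hold, and
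$$\nu\le3\sigma\sqrt{mq}+\|X\beta_{S^c}\|\le3\sigma\sqrt{mq}+1.01\sqrt n\,\|\beta_{S^c}\|_\Sigma .$$
Here we used $K\ge50$. Since $\hat\beta-\beta_S\in V_{\hat S}$, \eqref{iso} and \eqref{main1} give $\|\hat\beta-\beta_S\|_\Sigma\le6\nu/(0.99\sqrt n)$. The triangle inequality now yields \eqref{gauss1}.

Let $\beta_{S^c}=0$, so that $\nu\le3\sigma\sqrt{mq}$. For $j\in S$, \eqref{iso} shows that the distance from $X_j$ to the span of $X_{\hat S\setminus\{j\}}$ is at least $0.99\sqrt n\,s_j$. Part (a) follows from this and \eqref{main2}. If $j\in S\setminus\hat S$, then $\|\hat\beta-\beta\|_\Sigma\ge|\beta_j|s_j$, which with \eqref{gauss1} gives the first claim in (b). The second follows from \eqref{lscoef}, applied to the normalized columns. The statistic in \eqref{prune} is at most $3\sigma\sqrt{mq}$ off the support, and exceeds $(0.99\cdot19-3)\sigma\sqrt{mq}$ on it.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:oracle}]
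Take $S=\{j:|\beta^0_j|>\sigma/\sqrt n\}$. Then $|S|\le\bar k$ and $\|\beta^0_{S^c}\|^2\le\bar k\sigma^2/n$. Since $|\beta_j|\le2|\beta_j^0|$, we have $\|\beta_S\|_1\le B$ and $\|\beta_{S^c}\|_\Sigma^2\le\phi\bar k\sigma^2/n$. Substitute in \eqref{gauss1}.
\end{proof}

\section{Proof of results from Section \ref{sec:prooffixed}}\label{sec:prooflemmas}

\begin{proof}[Proof of Lemma \ref{lem:marks}]
The weights do not change during Step 1. Consider the quantity
$$\sum_{j\ \mathrm{live}}\gamma_j\Big(1+\log\big(4^Lw_j(d)^2\big)\Big),$$
which lies between $0$ and $(1+L\log4)\Gamma\le2.4L\Gamma$. Adding column $i$ multiplies $w_j(d)^2$ by $1-c_j^2$, where $c_j=U_i(d)^{\trn}U_j(d)$. If $j$ stays live, its term decreases by $-\gamma_j\log(1-c_j^2)\ge\gamma_jc_j^2$. If it does not, its term decreases by at least $\gamma_j\ge\gamma_jc_j^2$.

By \eqref{clean}, each addition therefore decreases the quantity by more than $\kappa\Gamma$. So Step 1 adds at most $2.4L/\kappa$ columns, and none if $\Gamma=0$. Step 2 makes at most $N\le0.6L/\kappa$ draws. Summing over the stages gives $|\hat S|\le3L^2/\kappa=m$.

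We now bound the total weight. Let $\Gamma_\ell$ be its value after stage $\ell$, with $\Gamma_0=0$. Let $h_\ell$ be the number of columns marked for the first time in stage $\ell$. Using the weights in force before Step 3 of that stage, put $M=\sum_{j\in J_\ell}\gamma_jU_{\ell j}U_{\ell j}^{\trn}$. When Step 1 ends, \eqref{clean} fails for every $i\in J_\ell$. Hence
\begin{equation}\label{afterclean}
\tr(M^2)\le\kappa\Gamma_{\ell-1}^2\qquad\text{and}\qquad\gamma_i\le\kappa\Gamma_{\ell-1}\ \text{ for }i\in J_\ell .
\end{equation}
Since $\Pi_\ell$ has rank at most $N$, the Cauchy--Schwarz inequality gives
$$\sum_{j\ \mathrm{marked}}\gamma_j\le K^2\tr(\Pi_\ell M)\le K^2\sqrt{N\kappa}\;\Gamma_{\ell-1}=\frac{\Gamma_{\ell-1}}{\Lambda L}.$$
Thus $\Gamma_\ell\le(1+1/L)\Gamma_{\ell-1}+h_\ell$, and so $\Gamma_\ell\le e\sum_sh_s$ for all $\ell$.

By \eqref{shrink}, a column that is ever marked has $\|\Pcal_{\hat S}X_j\|>1/K$. Condition 1 then gives $\sum_sh_s\le\phi K^2m$.

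Suppose a column is marked for the $g$-th time in stage $\ell$, where $g\ge2$. It belongs to $J_\ell$, and its weight before Step 3 is $\Lambda^{g-2}$. By \eqref{afterclean},
$$\Lambda^{g-2}\le e\kappa\,\phi K^2m=3e\,\phi K^2L^2\le\phi K^4 .$$
Therefore $(g-2)\log K\le\log K\,\log(\phi K^4)/\log\Lambda=\log\Lambda$, which is the claim. For $g\le1$ the claim is trivial.
\end{proof}

We prepare for the proof of Lemma \ref{lem:amp}. Fix $j\in S$, and condition on $\epsilon$ and $(\beta_i)_{i\ne j}$. The response is then $Y(u)=Y(0)+uX_j$, evaluated at $u=\beta_j$.

A \emph{history} of length $\ell$ is a possible list of outcomes of all the draws in the first $\ell$ stages. There are finitely many. Steps 1 and 3 do not use $Y$. So a history $\omega$ of length $\ell$ determines, without reference to $u$, the selected sets, weights and marks through stage $\ell$. It also determines $J_{\ell+1}$ and the quantities recorded in Step 1 of stage $\ell+1$.

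Let $P_u(\omega)$ be the probability of $\omega$ when the response is $Y(u)$. The next lemma measures how much one stage can reveal about $u$.

\begin{lem}\label{lem:stage}
Fix a history of length $\ell-1$ for which $j\in J_\ell$. Let $Q_u(\eta)$ be the conditional probability that the draws of stage $\ell$ form the sequence $\eta$. For $0<\alpha\le1$, let $\mathcal H_\alpha$ be the set of sequences for which $\|\Pi_\ell U_{\ell j}\|\le\alpha$. Then, for every non-empty compact interval $\mathcal I$,
$$\sum_{\eta\in\mathcal H_\alpha}\ \sup_{u\in\mathcal I}Q_u(\eta)\le1+q\alpha\,\frac{|\mathcal I|\,w_{\ell j}}{\tau_\ell}.$$
\end{lem}

\begin{proof}
We compare Step 2 with a restricted version of it. At each draw, call a column $i$ \emph{allowed} if $\|\Pcal_{d\cup\{i\}}U_{\ell j}\|\le\alpha$. Stop is always allowed. The allowed set depends on the earlier outcomes, but not on $u$. The restricted version draws only among allowed outcomes, with the same relative probabilities as before. Let $\tilde Q_u$ be the law of its sequence of draws.

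The vector $U_{\ell j}$ is orthogonal to the columns selected before Step 2. So $\|\Pcal_dU_{\ell j}\|$ starts at zero, increases with $d$, and ends at $\|\Pi_\ell U_{\ell j}\|$. Hence $\tilde Q_u$ is a probability distribution on exactly the set $\mathcal H_\alpha$. Restriction can only decrease the normalizing sum in each draw. Therefore
\begin{equation}\label{dominate}
Q_u(\eta)\le\tilde Q_u(\eta)\qquad\text{for all }\eta\in\mathcal H_\alpha\text{ and all }u .
\end{equation}

Each $\Zcal_i$ is an affine function of $u$. So every $\tilde Q_u(\eta)$ is positive and locally Lipschitz in $u$, and all the exponents $q|\Zcal_i|$ are differentiable outside a finite set. Fix $u$ outside that set. Let $\xi_t$ be the derivative in $u$ of the exponent attached to the outcome of draw $t$. Set $\xi_t=0$ if that outcome is stop, or if the stage has already ended. Differentiating the logarithm of each factor of $\tilde Q_u(\eta)$ gives
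$$\frac{\partial}{\partial u}\log\tilde Q_u(\eta)=\sum_{t=1}^N\Big(\xi_t-\tilde\E_u[\xi_t\mid\text{earlier draws}]\Big),$$
where $\tilde\E_u$ is expectation under $\tilde Q_u$. The summands are martingale differences. Consequently,
\begin{equation}\label{score}
\sum_{\eta\in\mathcal H_\alpha}\Big|\frac{\partial}{\partial u}\tilde Q_u(\eta)\Big|
=\tilde\E_u\Big|\frac{\partial}{\partial u}\log\tilde Q_u\Big|
\le\Big(\tilde\E_u\sum_t\xi_t^2\Big)^{1/2}.
\end{equation}

Suppose draw $t$ returns column $i$ when the selected set is $d$. Put $W_t=(I-\Pcal_d)U_{\ell i}$. Then
$$|\xi_t|\le q\,\frac{|X_i^{\trn}(I-\Pcal_d)X_j|}{w_{\ell i}\,\tau_\ell}
=\frac{q\,w_{\ell j}}{\tau_\ell}\,\big|W_t^{\trn}U_{\ell j}\big| .$$
The vectors $W_t$ are mutually orthogonal, have norm at most one, and lie in the range of $\Pi_\ell$. By Bessel's inequality,
$$\sum_t\big(W_t^{\trn}U_{\ell j}\big)^2\le\|\Pi_\ell U_{\ell j}\|^2\le\alpha^2 .$$
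So \eqref{score} is at most $q\alpha w_{\ell j}/\tau_\ell$.

Finally, fix $u_0\in\mathcal I$. For each $\eta$,
$$\sup_{u\in\mathcal I}\tilde Q_u(\eta)\le\tilde Q_{u_0}(\eta)+\int_{\mathcal I}\Big|\frac{\partial}{\partial u}\tilde Q_u(\eta)\Big|\,du .$$
Sum over $\eta\in\mathcal H_\alpha$ and use \eqref{dominate}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:amp}]
Let $\Omega_\ell$ be the set of histories of length $\ell$ for which $j\in J_\ell$, and let $\Omega_0$ consist of the empty history. A column that is live in one stage was live in all earlier stages. So truncating a member of $\Omega_\ell$ gives a member of $\Omega_{\ell-1}$. For $\omega\in\Omega_\ell$, put
$$\mathcal I(\omega)=\Big\{u\in[-B,B]:\ \big|X_j^{\trn}(I-\Pcal_{d_s})Y(u)\big|\le3\tau_sw_{sj}\ \text{ for }1\le s\le\ell\Big\}.$$
This is a compact interval, possibly empty. If $\Gcal_\ell$ occurs and the history is $\omega$, then $\beta_j\in\mathcal I(\omega)$.

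We first show that these intervals are short:
\begin{equation}\label{length}
|\mathcal I(\omega)|\,w_j(d_\ell)\le12\tau_\ell\qquad\text{for }\omega\in\Omega_\ell .
\end{equation}
For $\ell=0$ the left side is $2B$. Let $\ell\ge1$, and let $\omega'$ be the truncation of $\omega$ to length $\ell-1$. If $w_j(d_\ell)\le w_{\ell j}/2$, then by induction
$$|\mathcal I(\omega)|\,w_j(d_\ell)\le\tfrac12|\mathcal I(\omega')|\,w_j(d_{\ell-1})\le6\tau_{\ell-1}=12\tau_\ell .$$
Otherwise, use the constraint with $s=\ell$. The affine function appearing in it has slope $w_j(d_\ell)^2$. Hence
$$|\mathcal I(\omega)|\,w_j(d_\ell)\le6\tau_\ell\,w_{\ell j}/w_j(d_\ell)\le12\tau_\ell .$$
This proves \eqref{length}. Since $w_{\ell j}\le w_j(d_{\ell-1})$, it follows that
\begin{equation}\label{length2}
|\mathcal I(\omega)|\,w_{\ell j}\le24\tau_\ell\qquad\text{for }\omega\in\Omega_{\ell-1}\text{ with }j\in J_\ell .
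\end{equation}

Next let $P^*(\omega)=\sup_{u\in\mathcal I(\omega)}P_u(\omega)$, with $P^*(\omega)=0$ if the interval is empty. Let $g(\omega)$ be the number of stages of $\omega$ in which $j$ is marked, and define
$$\Psi_\ell=\sum_{\omega\in\Omega_\ell}K^{-g(\omega)}P^*(\omega),\qquad\text{so that }\Psi_0=1 .$$
Take $\omega\in\Omega_{\ell-1}$ with $j\in J_\ell$ and $\mathcal I(\omega)$ non-empty. If $\omega$ is extended by the sequence $\eta$, then
$$P^*(\omega,\eta)\le P^*(\omega)\sup_{u\in\mathcal I(\omega)}Q_u(\eta).$$
Apply Lemma \ref{lem:stage} and \eqref{length2} twice. The sequences that do not mark $j$ form the set $\mathcal H_{1/K}$, so their suprema sum to at most $1+24q/K$. The sequences that mark $j$ lie in $\mathcal H_1$, so their suprema sum to at most $1+24q$, and they carry an extra factor $1/K$ in $\Psi_\ell$. Since $K=25qL$ and $q\ge1$,
$$\Psi_\ell\le\Big(1+\frac{24q}K+\frac{1+24q}K\Big)\Psi_{\ell-1}\le\Big(1+\frac2L\Big)\Psi_{\ell-1}.$$
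Hence $\Psi_\ell\le e^2$ for all $\ell\le L$. Lemma \ref{lem:marks} applies to every history, and so
\begin{equation}\label{leak}
\sum_{\omega\in\Omega_\ell}P^*(\omega)\le e^2K^2\Lambda .
\end{equation}

Given $\epsilon$ and $(\beta_i)_{i\ne j}$, the expectation in the lemma is at most
$$\sum_\omega w_{\ell j}\int_{\mathcal I(\omega)}|u|f_j(u)\,P_u(\omega)\,du
\le D\sum_\omega w_{\ell j}\,|\mathcal I(\omega)|\,P^*(\omega),$$
where the sums are over $\omega\in\Omega_{\ell-1}$ with $j\in J_\ell$. By \eqref{length2} and \eqref{leak}, this is at most $24e^2DK^2\Lambda\tau_\ell$. Averaging over the conditioning variables completes the proof.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Of the three assumptions on a Gaussian design made in \cite{joseph}, only an upper eigenvalue bound is needed for a sample size and prediction error within logarithmic factors of best subset selection, once the non-zero coefficients are slightly random. Even that bound enters subpolynomially. The gap between $k$ and $k^2$ suggested by \cite{bdt,kkmr3} for such designs thus depends on coefficients that are finely tuned to the design.

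The result has limits. For completely arbitrary designs the overhead in \eqref{mbound} is subpolynomial, and we have not shown that it is polylogarithmic. The loss comes from the factor $K$ paid for each mark. The powers of the logarithms and the constants are far too large to guide practice. The dependence on $1/\delta$ and on $1/\rho$ is linear. Exact support recovery is proved when the signal strengths $|\beta_j|s_j$ exceed the noise level by a factor of about $\sqrt m$. Closer to the noise level we obtain all but a small fraction of the support.

Finally, the algorithm is a modification of the OMP, and Condition 2 excludes coefficients that are random only through their signs. Theorem \ref{thm:fixed} therefore does not settle the question in \cite{joseph} for the unmodified OMP under the prior of \cite{cp}. It shows that with a continuous prior a greedy method needs neither incoherence nor a random support.

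\appendix

\section{Tail bounds}

The following facts are standard. Part (a) is Gaussian concentration for the Euclidean norm, and part (b) is \cite[Theorem II.13]{ds}.

\begin{lem}\label{lem:tails}
Let $t>0$.
\begin{enumerate}[(a)]
\item If $W\sim N(0,I_r)$, then $\PP(\|W\|>\sqrt r+t)\le e^{-t^2/2}$.
\item Let $G$ be an $n\times r$ matrix with i.i.d.\ standard normal entries, where $r\le n$. With probability at least $1-2e^{-t^2/2}$, all its singular values lie within $\sqrt r+t$ of $\sqrt n$.
\end{enumerate}
\end{lem}

\begin{lem}\label{lem:noise}
Let $X$ be fixed, and let $\epsilon\sim N(0,\sigma_0^2I)$ with $\sigma_0\le\sigma$. With probability at least $1-\delta$,
$$\max_{|T|\le m}\|\Pcal_{T\cup S}\,\epsilon\|\le3\sigma\sqrt{mq}.$$
\end{lem}

\begin{proof}
Each projection has rank at most $m+\bar k\le2m$, and there are at most $(p+1)^m$ sets $T$. Apply Lemma \ref{lem:tails}(a) with $t=\sqrt{2mq}$. The total failure probability is at most $(p+1)^me^{-mq}\le\delta$, and $\sqrt{2m}+\sqrt{2mq}\le3\sqrt{mq}$.
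\end{proof}

\begin{thebibliography}{99}

\bibitem{bcdd} A.~Barron, A.~Cohen, W.~Dahmen and R.~DeVore. Approximation and learning by greedy algorithms. \textit{Ann. Statist.} 36 (2008), 64--94.

\bibitem{brt} P.~Bickel, Y.~Ritov and A.~Tsybakov. Simultaneous analysis of Lasso and Dantzig selector. \textit{Ann. Statist.} 37 (2009), 1705--1732.

\bibitem{bdt} R.-D.~Buhai, J.~Ding and S.~Tiegel. Computational-statistical gaps for improper learning in sparse linear regression. arXiv:2402.14103, 2024.

\bibitem{cp} E.~Cand\`es and Y.~Plan. Near-ideal model selection by $\ell_1$ minimization. \textit{Ann. Statist.} 37 (2009), 2145--2177.

\bibitem{cms} G.~Chandrasekaran, R.~Meka and K.~Stavropoulos. Sparse linear regression is easy on random supports. arXiv:2511.06211, 2025.

\bibitem{clarkson} K.~Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. \textit{J. ACM} 42 (1995), 488--499.

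\bibitem{ds} K.~Davidson and S.~Szarek. Local operator theory, random matrices and Banach spaces. In \textit{Handbook of the Geometry of Banach Spaces, Vol.~I}, 317--366. North-Holland, 2001.

\bibitem{egi} A.~Esposito, M.~Gastpar and I.~Issa. Generalization error bounds via R\'enyi-, $f$-divergences and maximal leakage. \textit{IEEE Trans. Inform. Theory} 67 (2021), 4986--5004.

\bibitem{fkt} D.~Foster, H.~Karloff and J.~Thaler. Variable selection is hard. arXiv:1412.4832, 2014.

\bibitem{iwk} I.~Issa, A.~Wagner and S.~Kamath. An operational approach to information leakage. \textit{IEEE Trans. Inform. Theory} 66 (2020), 1625--1657.

\bibitem{joseph} A.~Joseph. Variable selection in high dimensions with random designs and orthogonal matching pursuit. Preprint, 2011; \textit{J. Mach. Learn. Res.} 14 (2013), 1771--1800.

\bibitem{kkmr1} J.~Kelner, F.~Koehler, R.~Meka and D.~Rohatgi. On the power of preconditioning in sparse linear regression. arXiv:2106.09207, 2021.

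\bibitem{kkmr2} J.~Kelner, F.~Koehler, R.~Meka and D.~Rohatgi. Feature adaptation for sparse linear regression. arXiv:2305.16892, 2023.

\bibitem{kkmr3} J.~Kelner, F.~Koehler, R.~Meka and D.~Rohatgi. Lasso with latents: efficient estimation, covariate rescaling, and computational-statistical gaps. arXiv:2402.15409, 2024.

\bibitem{lmw} H.~Lin, V.~Mirrokni and D.~Woodruff. The condition-number barrier in sparse least squares. arXiv:2608.02588, 2026.

\bibitem{mt} F.~McSherry and K.~Talwar. Mechanism design via differential privacy. In \textit{Proc. 48th IEEE Symp. on Foundations of Computer Science}, 94--103, 2007.

\bibitem{pati} Y.~Pati, R.~Rezaiifar and P.~Krishnaprasad. Orthogonal matching pursuit: recursive function approximation with applications to wavelet decomposition. In \textit{Proc. 27th Asilomar Conf. on Signals, Systems and Computers}, 40--44, 1993.

\bibitem{schnass} K.~Schnass. Average performance of Orthogonal Matching Pursuit (OMP) for sparse approximation. arXiv:1809.06684, 2018.

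\bibitem{st} D.~Spielman and S.-H.~Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. \textit{J. ACM} 51 (2004), 385--463.

\bibitem{wainwright} M.~Wainwright. Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). \textit{IEEE Trans. Inform. Theory} 55 (2009), 2183--2202.

\bibitem{zhangrip} T.~Zhang. Sparse recovery with orthogonal matching pursuit under RIP. \textit{IEEE Trans. Inform. Theory} 57 (2011), 6215--6221.

\bibitem{zwj} Y.~Zhang, M.~Wainwright and M.~Jordan. Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. arXiv:1402.1918, 2014.

\end{thebibliography}

\end{document}
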